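# Consistent Batch Critics Can Learn Unstable Equilibria

Claude

*Autonomous unpublished manuscript*

**Abstract.** Possnig (2023a) shows that multi-agent batch critics are consistent when the batch size $K_t$ grows while its product with the policy stepsize $\alpha_t$ vanishes. This paper shows that his theorem cannot be strengthened to say that the learners avoid unstable equilibria of their limiting differential equation. In an open set of repeated linear Cournot duopolies, firms with correctly specified, consistent, reduced-rank critics can converge with positive probability to the static Nash equilibrium, although it is a hyperbolic saddle.

I also find the batch sizes that rule this out. Let $\alpha_t\propto t^{-\beta}$ with $1/2<\beta<1$. Let $K_t$ change slowly and satisfy the consistency condition, and suppose that $K_t\alpha_t\log t$ has a limit. Consider finite irreducible environments with Lipschitz dynamics, nondegenerate bounded i.i.d. policy noise, and smooth losses with quadratic growth. Hyperbolic unstable equilibria are avoided throughout this class if and only if the limit is infinite. No batch size of the form $t^k$ meets both conditions.

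**Keywords.** Multi-Agent Learning, Batch Critics, Stochastic Approximation, Equilibrium Selection, Reduced-Rank Regression.

## 1. Introduction

This paper asks whether learners with consistent critics select the same equilibria as learners who know their opponents' policies.

An actor-critic batch learner fits a parameter $\theta_t$ to its last $K_t$ observations. It then moves its policy by a step of size $\alpha_t$ in the direction that the fit recommends. Possnig (2023a) proves, under regularity and identification conditions, that $\theta_t$ approaches the population parameter $\theta^*(\rho_t)$ of the current policy profile if $K_t\to\infty$ and $K_t\alpha_{t-K_t}\to0$. The purpose of the result is to replace the learning process by a differential equation. That equation is then used to separate outcomes that can be learned from outcomes that cannot. For example, Possnig (2023b) finds state variables under which the static Cournot equilibrium is unstable and is never learned, while collusion is learned with positive probability.

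I show that consistency does not support the step from "unstable" to "never learned". The reason is a comparison of two scales. Over $1/\alpha_t$ periods, noise moves the policy by about $\sqrt{\alpha_t}$. The critic resolves policy differences of about $K_t^{-1/2}$. The condition $K_t\alpha_t\to0$ says that the first scale is much smaller than the second. Whether a small deviation grows therefore depends on how the critic responds, on average, to a signal far below its sampling error. Consistency does not determine this response.

There are three results. All concern stepsizes proportional to $t^{-\beta}$, $1/2<\beta<1$, under the regularity assumptions of Section 2.

- Theorem 1 shows that hyperbolic unstable equilibria are avoided if $K_t\alpha_t\log t$ stays above a constant. For critics that depend smoothly on the sample moments, batches of order at least $\alpha_t^{-1/2}$ suffice.
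- Theorem 2 describes the response to weak signals by a Gaussian average of the local update rule. If this averaged field is linearly stable and $K_t\alpha_t\log t$ stays below a constant, the equilibrium can be learned, whatever the differential equation predicts.
- Theorem 3 applies both results to Cournot firms whose demand models let the state act through one latent factor. The models are correctly specified at every policy profile. Nevertheless, they shrink a weak dependence of the rival's policy on the state by an explicit factor, and this can make an unstable Cournot equilibrium learnable. Four states and linear demand models are enough.

The classical nonconvergence theorems are due to Pemantle (1990) and Brandière and Duflo (1996). Raimond and Tarrès (2023) correct and extend them. Their Theorems 2.2.4 and 2.2.5 allow a perturbation $r_t$ in addition to martingale noise, provided that $\sum_t|r_t|^2<\infty$. A batch error of order $K_t^{-1/2}$ violates this condition, so Theorem 1 needs its own argument. Barakat et al. (2021) treat nonautonomous recursions. Qiu et al. (2026) obtain avoidance from almost every initial point by a pathwise Lyapunov–Perron method. I use the Lyapunov–Perron representation too, combined with a change of measure. The logarithmic threshold has the same origin as the cooling schedules of Hajek (1988).

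It is known that payoff noise and small samples affect stability in games (Ellison and Fudenberg (2000), Oyama, Sandholm, and Tercieux (2015)). There the noise persists and changes the mean dynamics. Here it vanishes and leaves the limiting equation unchanged. Sarkar and Aggarwal (2026) show that nonsmooth dependence on a fast estimate can slow convergence in two-timescale schemes, whereas the effect here concerns which limits occur. The statistical ingredients are standard: limits of constrained estimators (Chernoff (1954), Geyer (1994)), the failure of pointwise asymptotics after model selection (Leeb and Pötscher (2005)), and the degrees of freedom of reduced-rank regression (Mukherjee et al. (2015)). I know of no earlier result that connects them to convergence to unstable equilibria or identifies the critical batch size.

Section 2 states the general results, Section 3 constructs the Cournot example, and Section 4 concludes. The appendix contains the proofs.

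## 2. Stability

There are finitely many agents and a finite state space $S$. Stack their policies into $\rho\in\Gamma$, a compact box in $\mathbb R^N$, and their critic parameters into $\theta\in\Theta$, a compact subset of a Euclidean space. Let $\mathcal F_t$ be the history at the start of period $t$, including $\rho_t$ and $s_t$. Given $\mathcal F_t$, the observation $Z_t$ has law $\nu(\cdot\mid\rho_t,s_t)$. It records $s_t$, the actions, the payoffs and $s_{t+1}$.

**Definition 1.** *Let $W_t=\{t-K_t+1,\dots,t\}$, and let $\ell$ be the sum of the agents' losses. Policies are held at an initial profile until a period $t_0\ge1$. For $t\ge t_0$,*

$$\theta_t\in\arg\min_{\theta\in\Theta}\frac1{K_t}\sum_{k\in W_t}\ell(Z_k,\theta),\qquad \rho_{t+1}=\rho_t+\alpha_t\big[F(\rho_t,\theta_t)+M_{t+1}\big].$$

*Ties are broken by any measurable rule.*

**Assumption 1.** *The kernel $\nu$ is Lipschitz in $\rho$ in total variation, and the induced transition matrix $P_\rho$ is irreducible for every $\rho\in\Gamma$. The map $F$ is Lipschitz, and the recursion stays in $\Gamma$. The variables $M_{t+1}$ are i.i.d., bounded, independent of $(\mathcal F_t,Z_t)$, and have mean zero and nonsingular covariance.*

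Write $L^*(\theta,\rho)$ for the stationary expectation of $\ell(Z,\theta)$ under the constant profile $\rho$.

**Assumption 2.** *The loss has the form $\ell(Z,\theta)=\langle\psi(Z),\chi(\theta)\rangle$ in a separable Hilbert space $\mathcal H$, with $\psi$ bounded and $\chi$ Lipschitz. There are $c>0$ and a map $\theta^*:\Gamma\to\Theta$ such that*

$$L^*(\theta,\rho)-L^*(\theta^*(\rho),\rho)\ge c\,|\theta-\theta^*(\rho)|^2\quad\text{for all }\theta\in\Theta,\ \rho\in\Gamma.$$

Losses that are polynomial in $\theta$, with bounded coefficients, have this form with $\mathcal H$ finite dimensional. Losses with enough bounded derivatives in $\theta$ have it with $\mathcal H$ a Sobolev space and $\chi(\theta)$ the evaluation functional. The set $\Theta$ need not be convex.

**Assumption 3.** *The stepsize is $\alpha_t=\alpha_1t^{-\beta}$, with $0<\alpha_1\le1$ and $1/2<\beta<1$. The batch sizes $K_t\le t$ are deterministic, $K_t\to\infty$, and $K_t\alpha_t\to0$. They change slowly: $K_{t'}/K_t\to1$ whenever $t\to\infty$ and $t'/t\to1$.*

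This implies the condition $K_t\alpha_{t-K_t}\to0$ of Possnig (2023a).

Let $m_t=K_t^{-1}\sum_{k\in W_t}\psi(Z_k)$, and let $m(\rho)$ be the stationary mean of $\psi$. The first lemma is a routine quantitative form of consistency.

**Lemma 1.** *Under Assumptions 1–3 there are bounded martingale differences $U_k$ such that, with $\xi_t=K_t^{-1/2}\sum_{k\in W_t}U_k$ and for all large $t$,*

$$\Big|m_t-\frac1{K_t}\sum_{k\in W_t}m(\rho_k)-\frac{\xi_t}{\sqrt{K_t}}\Big|\le\frac C{K_t},\qquad |\theta_t-\theta^*(\rho_t)|\le C|m_t-m(\rho_t)|.\tag{1}$$

*In particular, $\mathbb E|\theta_t-\theta^*(\rho_t)|\le C(K_t^{-1/2}+K_t\alpha_t)$.*

The limiting differential equation is

$$\dot\rho=f(\rho):=F(\rho,\theta^*(\rho)).$$

Fix an interior rest point $\rho^*$. Call it *hyperbolic unstable* if $f$ is differentiable there, and $J=Df(\rho^*)$ has an eigenvalue with positive real part and none with zero real part. The relevant index of the schedule is

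$$\lambda_t=K_t\alpha_t\log t.$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $\rho^*$ be hyperbolic unstable. There is $\overline\lambda<\infty$, independent of $\alpha_1$ and $(K_t)$, such that $\mathbf P(\rho_t\to\rho^*)=0$ in each of the following cases.*

*(a) $\liminf_t\lambda_t>\overline\lambda$.*

*(b) $\liminf_tK_t^2\alpha_t>0$, the minimizer $\theta(m)$ of $\langle m,\chi(\cdot)\rangle$ is unique for $m$ near $m(\rho^*)$, and $F(\rho,\theta(m))$ is $C^2$ near $(\rho^*,m(\rho^*))$.*

To see what happens otherwise, magnify a neighborhood of $\rho^*$ by $\sqrt{K_t}$. When $\mathcal H$ is finite dimensional, let $\xi\sim N(0,\Sigma)$ be the limit in law of $\sqrt{K_t}(m_t-m(\rho^*))$ under the constant profile $\rho^*$.

**Assumption 4.** *The space $\mathcal H$ is finite dimensional, and $m(\cdot)$ has a derivative $\dot m$ at $\rho^*$. There are a Borel set $\mathcal D\subset\mathcal H$ and a Borel map $G$ with the following properties.*

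*(1) $\mathbf P(\dot my+\xi\in\mathcal D)=1$ for every $y\in\mathbb R^N$.*

*(2) If $0<\epsilon_n\to0$, $y_n\to y$, $z_n\to z\in\mathcal D$, and $\theta_n$ minimizes $\langle m(\rho^*)+\epsilon_nz_n,\chi(\cdot)\rangle$, then*

$$\epsilon_n^{-1}F(\rho^*+\epsilon_ny_n,\theta_n)\to G(y,z).$$

Define the *local field*

$$g(y)=\mathbb E\,G(y,\dot my+\xi).$$

**Theorem 2.** *Let Assumptions 1–4 hold. Suppose that $g(0)=0$, and that $Dg(0)$ exists and has only eigenvalues with negative real part. There is $\underline\lambda>0$, independent of $\alpha_1$ and $(K_t)$, such that the following hold if $\limsup_t\lambda_t<\underline\lambda$.*

*(a) If the initial profile is $\rho^*$, then $\mathbf P(\rho_t\to\rho^*)\to1$ as $t_0\to\infty$.*

*(b) Suppose that $\rho+F(\rho,\theta)+M_{t+1}$ has a positive density on a fixed neighborhood of $\rho^*$, for all $(\rho,\theta)$. Then $\mathbf P(\rho_t\to\rho^*)>0$ for every initial profile and every $t_0$.*

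For a smooth critic as in Theorem 1(b), $G$ is linear and $g(y)=Jy$. For other critics the sampling error does not average out, and $Dg(0)$ can be stable when $J$ is not. The next section shows that this requires no special choice of payoffs.

## 3. Applications

Two firms choose quantities in $A=[\bar q-1,\bar q+1]$, where $\bar q\ge3$. The price is $p=3q^*-a_1-a_2$, firm $i$ earns $a_ip$, and the discount factor is $\delta\in(0,1)$. The Cournot quantity $q^*$ lies in the interior of $A_0=[\bar q-\frac1{12},\bar q+\frac1{12}]$. A public, payoff-irrelevant state moves according to

$$P[a]=P+(a_1+a_2-2q^*)P',$$

a stochastic matrix with positive entries for all $a\in A^2$.

Policies lie in $\Gamma=[\bar q-\frac14,\bar q+\frac14]^{2|S|}$. In state $s$ the firms draw their quantities independently, firm $i$ from the density

$$\tfrac12\big[1+3(\rho^i(s)-\bar q)(a-\bar q)\big],\qquad a\in A.$$

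This density has full support and mean $\rho^i(s)$.

**The critic.** Each firm fits a residual demand curve $\pi(s,a)$ and a transition law $T(s,a)$ by least squares. With $e_{s'}$ the unit vector of the next state, its loss is

$$\big(p-\pi(s,a_i)\big)^2+\big|e_{s'}-T(s,a_i)\big|^2.$$

The probability vector $T(s,a)$ is affine in $a\in A$. Demand depends on the state through one latent factor:

$$\pi(s,a)=b(a)+x(s)\,w(a).\tag{2}$$

Here $x\in\mathbb R^S$, and $b,w$ are polynomials of degree less than $d$, where $d\ge2$. All three are estimated. I also require $|\pi|\le4\bar q$ on $S\times A$ and $\partial_a^2[a\pi(s,a)]\le-1$ on $S\times A_0$. The parameter $\theta^i$ is the coefficient vector of the functions $(\pi,T)$, so (2) is a rank restriction on $\theta^i$.

**The actor.** Let $Q$ solve the fitted Bellman equation

$$Q(s,a)=a\pi(s,a)+\delta\,T(s,a)\cdot V,\qquad V(s)=\max_{a\in A_0}Q(s,a),$$

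and let $B(\theta^i)\in A_0^S$ be the greedy policy. Set $F^i=B(\theta^i)-\rho^i$, and let $M_t$ be uniform on $[-\frac16,\frac16]^{2|S|}$.

Against a rival policy $\rho^j$, true residual demand is $3q^*-a-\rho^j(s)$. This has the form (2), so the critic is correctly specified everywhere on $\Gamma$. The limiting equation is therefore the exact best-reply dynamic of the repeated game with policies in $A_0^S$. The Cournot profile $\rho^*\equiv q^*$ is a rest point.

Two numbers describe the example. The first depends only on the market:

$$D=-\tfrac12\big[I+\delta q^*P'(I-\delta P)^{-1}\big],\qquad \Lambda=\max\{|\operatorname{Re}z|:z\text{ is an eigenvalue of }D\}.$$

The second depends only on the dimensions of the critic. With $n=|S|-1$ and $\Xi$ an $n\times d$ matrix of independent standard normal variables, let

$$\kappa=\frac{\mathbb E\|\Xi\|_{\mathrm{op}}^2}{nd}.$$

We have $\kappa<1$ whenever $n,d\ge2$.

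**Theorem 3.** *Under Assumption 3, these learners satisfy Assumptions 1, 2 and 4, as well as Assumptions 1–5 of Possnig (2023a). Suppose that no eigenvalue of $D$ has real part $\pm1$ and that*

$$1<\Lambda<1/\kappa.$$

*Then $\rho^*$ is a hyperbolic saddle. There are constants $0<\underline\lambda\le\overline\lambda<\infty$, independent of $\alpha_1$ and $(K_t)$, with the following properties.*

*(a) If $\limsup_t\lambda_t<\underline\lambda$, then $\mathbf P(\rho_t\to\rho^*)>0$ for every initial profile and every $t_0$. From the initial profile $\rho^*$, this probability tends to one as $t_0\to\infty$.*

*(b) If $\liminf_t\lambda_t>\overline\lambda$, then $\mathbf P(\rho_t\to\rho^*)=0$.*

*(c) If each $\pi(s,\cdot)$ may instead be any polynomial of degree less than $d$ satisfying the two inequalities, then $\theta^*(\cdot)$ and $f$ are unchanged, but $\mathbf P(\rho_t\to\rho^*)=0$ whenever $\liminf_tK_t^2\alpha_t>0$.*

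Take $K_t\asymp\alpha_t^{-2/3}$, which minimizes the bound in Lemma 1. Parts (a) and (c) then describe two critics with the same population parameter at every profile and the same order of error bound. Under one of them a Cournot market stays competitive with probability close to one, if updating starts late. Under the other it converges to the Cournot profile with probability zero.

The hypotheses are open conditions on $(q^*,\delta,P,P')$. The effect needs the true demand curve to be a singular point of the model (2), that is, to be independent of the state. At a static equilibrium this holds automatically.

**Example.** Let $q^*=\bar q=9$, $\delta=0.9$, $d=2$ and $S=\{-1,1\}\times\{1,2\}$. Write $\sigma(s)$ for the first coordinate of $s$, and set

$$P_{ss'}[a]=\tfrac14\big[1-0.4\,\sigma(s)\sigma(s')(a_1+a_2-18)\big].$$

High output makes $\sigma$ more likely to switch, as in Abreu, Pearce, and Stacchetti (1986) and Possnig (2023b). The second coordinate is a fair coin.

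Here $D=-\frac12(I-0.81\,\sigma\sigma^\top)$ has eigenvalues $1.12$ and $-1/2$, so $\Lambda=1.12$. The eigenvalues $l_1>l_2>0$ of the Wishart matrix $\Xi^\top\Xi$ have density proportional to $(l_1-l_2)e^{-(l_1-l_2)/2}e^{-l_2}$. Thus $\mathbb El_2=1$ and $\mathbb E(l_1-l_2)=4$, so $\kappa=5/6$. Since $1<1.12<6/5$, Theorem 3 applies.

This market also has a stable collusive rest point, $\rho^1=\rho^2=9-b\sigma$ with $b=1/12$. At this profile, stage profit is $81+9b\sigma-2b^2$, apart from the cost of exploration. The law of the next state does not depend on the current one and gives $\sigma$ mean $0.8b$. Hence $V=9b\sigma+\text{const}$, and $\partial_aQ=-0.24\,b\sigma$ at the prescribed quantities. The endpoints of $A_0$ are therefore strict maximizers, and the best reply is locally constant. Average profit is $81+5.2b^2$, against $81$ at the Cournot profile.

The example makes the batch condition in Theorem 1 exact.

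**Corollary 1.** *Fix a schedule satisfying Assumption 3 with $\lambda_t\to\lambda\in[0,\infty]$. Convergence to each hyperbolic unstable rest point has probability zero, in every system satisfying Assumptions 1 and 2, if and only if $\lambda=\infty$.*

For schedules of this kind, consistency and avoidance are both guaranteed in the band

$$\frac1{\alpha_t\log t}\ll K_t\ll\frac1{\alpha_t}.$$

The band contains $K_t\sim t^\beta/\sqrt{\log t}$, but no power of $t$.

Finally, a large enough state space and model overcome any degree of instability.

**Corollary 2.** *Take any market of this section in which $\rho^*$ is hyperbolic unstable. Append to the state an i.i.d. uniform label with $k$ values. For all sufficiently large $k$ and $d$, the conclusions of Theorem 3 hold.*

## 4. Conclusion

A consistent critic determines the limiting differential equation, but it need not preserve that equation's exclusion of unstable equilibria. In the class studied here, the exclusion is restored by batches within a logarithmic factor of $1/\alpha_t$, or by a smooth critic with batches of order at least $\alpha_t^{-1/2}$. A prediction that algorithms cannot settle on the competitive outcome therefore needs information about the estimator beyond its probability limit.

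Several questions remain. For a fixed market, I have not shown that the two thresholds can be taken equal. The results do not cover $\beta=1$, and Theorem 1 does not cover nonhyperbolic rest points. The critic in Section 3 fits a model and then solves its Bellman equation. This falls within the general framework of Possnig (2023a), but I have not analyzed the squared Bellman loss used in his application.

## Appendix A. Proofs

Constants $c,C$ may change from line to line. They do not depend on $\alpha_1$ or $(K_t)$ unless this is stated, although the meaning of "large $t$" may. In A.1–A.3, translate so that $\rho^*=0$, and write $F_t=F(\rho_t,\theta_t)$.

### A.1. Proof of Lemma 1

Let $\Psi(\rho,s)=\int\psi\,d\nu(\cdot\mid\rho,s)$, which is Lipschitz in $\rho$. By irreducibility and compactness, the stationary law $\mu_\rho$ and the matrix $(I-P_\rho+\mathbf 1\mu_\rho^\top)^{-1}$ are bounded and Lipschitz. Applying this matrix to $\Psi(\rho,\cdot)-m(\rho)$ gives a bounded Lipschitz solution $H$ of

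$$H(\rho,\cdot)-P_\rho H(\rho,\cdot)=\Psi(\rho,\cdot)-m(\rho).$$

Put

$$U_k=\psi(Z_k)-m(\rho_k)+H(\rho_k,s_{k+1})-H(\rho_k,s_k).$$

Then $U_k$ is bounded and $\mathcal F_{k+1}$-measurable, and $\mathbb E[U_k\mid\mathcal F_k]=0$. In the sum over $W_t$, the terms in $H$ telescope, with a remainder of at most $C(1+\sum_{k\in W_t}\alpha_k)\le C$. This proves the first inequality in (1). The argument applies to any bounded $\psi$ and any adapted policies with $|\rho_{k+1}-\rho_k|\le C\alpha_k$.

Next let $\theta$ minimize $\langle m,\chi(\cdot)\rangle$, for any $m\in\mathcal H$. Assumption 2 gives

$$c|\theta-\theta^*(\rho)|^2\le\langle m(\rho)-m,\chi(\theta)-\chi(\theta^*(\rho))\rangle\le C|m-m(\rho)|\,|\theta-\theta^*(\rho)|.\tag{3}$$

This proves the second inequality in (1). The bound in expectation follows from $\mathbb E|\xi_t|^2\le C$ and $|\rho_k-\rho_t|\le CK_t\alpha_t$ for $k\in W_t$. ■

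Inequality (3) also shows that $\theta^*$ and $f$ are Lipschitz. With $\Delta_t=K_t^{-1}\sum_{k\in W_t}|\rho_k-\rho_t|$, we obtain

$$|F_t-f(\rho_t)|\le C\Big(\Delta_t+\frac{1+|\xi_t|}{\sqrt{K_t}}\Big),\qquad |F_t|\le C\Big(|\rho_t|+\frac1{K_t}\sum_{k\in W_t}|\rho_k|+\frac{1+|\xi_t|}{\sqrt{K_t}}\Big).\tag{4}$$

### A.2. Proof of Theorem 1

We divide time into trials and bound from below the probability that a trial leaves a small ball.

**Step 1: a trial and a change of measure.** Fix a large period $u\ge t_0$ and condition on $\mathcal F_u$. Put $K=K_u$, $\alpha=\alpha_u$, and

$$w=u+\lceil(\log u)^2/\alpha\rceil,\qquad u'=2w-u.$$

On the trial $[u,u']$, the ratios $K_t/K$ and $\alpha_t/\alpha$ tend to one uniformly as $u\to\infty$. Let $\mathcal E$ be the event that $|\rho_t|\le\epsilon_0$ throughout the trial. Set $\tau=K^{-1/2}$ in case (a) and $\tau=\sqrt\alpha$ in case (b). In both cases $\tau\ge\sqrt\alpha$. In case (b), constants may depend on the schedule.

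Choose a unit vector $v$ in the unstable subspace of $J$. For a fixed $R\ge0$, put $b_t=R\tau v$ if $w\le t<w+1/\alpha$, and $b_t=0$ otherwise. Let $\Sigma_M$ be the covariance of the policy noise. Define $\mathbf P_R$ by giving $M_{t+1}$ the density $1+b_t^\top\Sigma_M^{-1}M_{t+1}$ relative to its original law. This density is positive for large $u$, and it gives $M_{t+1}$ mean $b_t$. The original conditional law is $\mathbf P_0$, and

$$\mathbb E_0\big[(d\mathbf P_R/d\mathbf P_0)^2\big]=\prod_t\big(1+b_t^\top\Sigma_M^{-1}b_t\big)\le\exp(CR^2\tau^2/\alpha).\tag{5}$$

The $U_k$ remain martingale differences under $\mathbf P_R$. Write $\|Y\|=\mathbb E_R[|Y|\mathbf 1_{\mathcal E}]$.

**Step 2: linearization.** In case (a), set $\zeta_t=0$. In case (b), set $\zeta_t=K_t^{-1/2}\mathcal L\xi_t\,\mathbf 1\{t\ge u+4K\}$, where $\mathcal L$ is the derivative of $F(0,\theta(m))$ at $m=m(0)$. Define $e_t=F_t-J\rho_t-\zeta_t$.

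Given $\epsilon>0$, we can choose $\epsilon_0$ so that, on $\mathcal E$ and for $u+4K\le t\le u'$,

$$|e_t|\le\epsilon|\rho_t|+C\Delta_t+C\tau(1+|\xi_t|^2).\tag{6}$$

In case (a), this follows from (4) and the differentiability of $f$. In case (b), Taylor's theorem gives

$$|F_t-f(\rho_t)-\mathcal L(m_t-m(\rho_t))|\le C\big(|\rho_t|^2+|m_t-m(\rho_t)|^2\big).$$

Away from $(0,m(0))$ the same inequality holds by boundedness. Now (6) follows from (1), $\Delta_t^2\le C\Delta_t$ and $1/K\le C\tau$.

Let $\bar x_t=\max_{t-4K\le k\le t}\|\rho_k\|$. By (4), $\|F_j\|\le C(\bar x_t+K^{-1/2})$ for $j\in W_t$. Summing the policy increments gives

$$\|\Delta_t\|\le CK\alpha\,(\bar x_t+K^{-1/2}+R\tau)+C\alpha\sqrt K.$$

Since $K\alpha\to0$ and $\alpha\sqrt K\le\tau$, we have, for large $u$,

$$\|e_t\|\le2\epsilon\bar x_t+C\tau\qquad(u+4K\le t\le u').\tag{7}$$

Here $C$ does not depend on $R$ or $\epsilon$. For earlier periods of the trial we use $|e_t|\le C$.

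**Step 3: paths that stay in the ball.** Let $\Pi_-$ and $\Pi_+$ be the stable and unstable spectral projections of $J$, and let $\Phi(t,j)=\prod_{l=j}^{t-1}(I+\alpha_lJ)$. By hyperbolicity there is $\gamma>0$ such that

$$|\Phi(t,j)\Pi_-|+|\Phi(t,j)^{-1}\Pi_+|\le Ce^{-2\gamma\alpha(t-j)}\qquad(u\le j\le t\le u').$$

Solve the stable component forward from $u$ and the unstable component backward from $u'$:

$$\rho_t=\Phi(t,u)\Pi_-\rho_u+\Phi(u',t)^{-1}\Pi_+\rho_{u'}+\sum_{j=u}^{u'-1}\alpha_j\mathcal G(t,j)(e_j+\zeta_j+M_{j+1}).\tag{8}$$

Here $\mathcal G(t,j)=\Phi(t,j+1)\Pi_-$ for $j<t$, and $\mathcal G(t,j)=-\Phi(j+1,t)^{-1}\Pi_+$ for $j\ge t$. Define

$$z_t=\sum_j\alpha_j\mathcal G(t,j)b_j,\qquad \omega_t=\tau+e^{-\gamma\alpha(t-u)}+e^{-\gamma\alpha(u'-t)},\qquad X=\max_{u\le t\le u'}\frac{\|\rho_t\|}{\omega_t}.$$

We bound the terms of (8) in turn.

- The two boundary terms are at most $C\omega_t$.
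- Since $\omega_j\le e^{\gamma\alpha|t-j|}\omega_t$, inequality (7) gives $\|e_j\|\le(4\epsilon X+C)\omega_j$. This also holds for $j<u+4K$, where $\omega_j\ge1/2$. Moreover, $\sum_j\alpha_j|\mathcal G(t,j)|\omega_j\le C\omega_t$.
- The sum involving $M_{j+1}-b_j$ has $L^2$ norm at most $C\sqrt\alpha$.
- After exchanging the order of summation, the sum involving $\zeta_j$ is $\sum_{k\ge u}A_kU_k$, with deterministic coefficients satisfying $|A_k|\le C\alpha e^{-2\gamma\alpha|t-k|}$. Its $L^2$ norm is also at most $C\sqrt\alpha$.

Hence there is $C_0$, independent of $R$ and $\epsilon$, such that

$$\|\rho_t-z_t\|\le C_0(1+\epsilon X)\omega_t,\qquad |z_t|\le C_0R\tau.$$

If $\epsilon\le1/(2C_0(1+R))$, these inequalities give $X\le2C_0(1+R)$, and so $\epsilon X\le1$. At the midpoint, $\omega_w\le2\tau$ for large $u$. Therefore

$$\|\rho_w-z_w\|\le4C_0\tau.\tag{9}$$

**Step 4: comparing the two laws.** As $u\to\infty$,

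$$z_w/\tau\to-R\int_0^1e^{-xJ}v\,dx=-RJ^{-1}(I-e^{-J})v.$$

The matrix $J^{-1}(I-e^{-J})$ is invertible, since $J$ has no imaginary eigenvalue. Fix $R$ so large that $|z_w|\ge32C_0\tau$ for large $u$. Then fix $\epsilon=1/(2C_0(1+R))$ and the corresponding $\epsilon_0$.

Let $\mathcal A=\{|\rho_w|\le16C_0\tau\}$. Apply (9) and Markov's inequality under $\mathbf P_0$, for which $z_w=0$, and under $\mathbf P_R$:

$$\mathbf P_0(\mathcal E\cap\mathcal A^c)\le\tfrac14,\qquad \mathbf P_R(\mathcal E\cap\mathcal A)\le\tfrac14.$$

The two laws agree on $\mathcal F_w$, which contains $\mathcal A$. It follows that $\mathbf P_0(\mathcal E^c)+\mathbf P_R(\mathcal E^c)\ge1/2$. One of these probabilities is at least $1/4$, so (5) and the Cauchy–Schwarz inequality give

$$\mathbf P(\mathcal E^c\mid\mathcal F_u)\ge\tfrac1{16}\exp(-C_1\tau^2/\alpha).\tag{10}$$

In case (b), the right side is a positive constant. In case (a), it equals $u^{-C_1/\lambda_u}/16$. Set $\overline\lambda=C_1/(1-\beta)$. In either case, the right side of (10) is then at least $u^{-(1-\beta)+\eta}$ for some $\eta>0$ and all large $u$.

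The number of consecutive trials in $[t,2t]$ is of order $t^{1-\beta}/(\log t)^2$. The probability that all of them stay in the ball therefore tends to zero. Thus $|\rho_t|>\epsilon_0$ infinitely often, almost surely. ■

### A.3. Proof of Theorem 2

By Lyapunov's theorem, we can choose the inner product on $\mathbb R^N$ and numbers $r,\gamma\in(0,1]$ so that

$$\langle y,g(y)\rangle\le-\gamma|y|^2\qquad\text{for }|y|\le r.$$

We will keep $y_t=\sqrt{K_t}\rho_t$ bounded. Two lemmas prepare the argument.

**Lemma 2.** *For every Lipschitz $\varphi:\mathcal H\to\mathbb R$ and $\eta>0$ there is $\epsilon>0$ with the following property. For adapted policies with $|\rho_{k+1}-\rho_k|\le C\alpha_k$, if $t\ge1/\epsilon$ and $|\rho_k|\le\epsilon$ almost surely for all $k\in W_t$, then*

$$\big|\mathbb E[\varphi(\xi_t)\mid\mathcal F_{t-K_t+1}]-\mathbb E\varphi(\xi)\big|\le\eta/2.$$

*Proof.* Otherwise, take a sequence of counterexamples with $\epsilon\to0$, each conditioned on its history. The conditional covariance of $U_k$ is a function $\Sigma(\rho_k,s_k)$ that is Lipschitz in $\rho_k$. The first inequality in (1), applied to state indicators, shows that the state frequencies in $W_t$ converge in $L^2$ to $\mu_0$. Thus $K_t^{-1}\sum_{k\in W_t}\Sigma(\rho_k,s_k)$ converges in probability to $\sum_s\mu_0(s)\Sigma(0,s)$.

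A martingale array with uniformly vanishing increments, whose conditional covariance converges in probability to a constant, is asymptotically normal (Hall and Heyde (1980), Corollary 3.1). The constant profile is a special case, so the limit is $N(0,\Sigma)$. Bounded second moments give convergence of the means of $\varphi(\xi_t)$, a contradiction. □

The second lemma is deterministic.

**Lemma 3.** *There are $\eta\in(0,1)$ and finitely many 1-Lipschitz functions $\varphi_1=|\cdot|,\varphi_2,\dots,\varphi_L$ with the following property. Let $|y|\le r$, and let $\mathcal B$ be a finite set of periods at which (1) holds. Suppose that $K_t\ge1/\eta$ and $|\sqrt{K_t}\rho_k-y|\le\eta$ for all $t\in\mathcal B$ and $k\in W_t$, and that*

$$\Big|\frac1{|\mathcal B|}\sum_{t\in\mathcal B}\varphi_l(\xi_t)-\mathbb E\varphi_l(\xi)\Big|\le\eta\qquad(l\le L).\tag{11}$$

*Then*

$$\Big\langle y,\frac1{|\mathcal B|}\sum_{t\in\mathcal B}\sqrt{K_t}F_t\Big\rangle\le-\gamma|y|^2+\frac{\gamma r^2}4.$$

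*Proof.* Let $(\varphi_l)_{l\ge2}$ be a sequence of bounded 1-Lipschitz functions that determines weak convergence. Suppose that for each $L\ge2$ there is a counterexample with $\eta=1/L$. The schedule may vary with $L$. Pass to a subsequence along which the points $y$ converge, and call the limit $y$.

In each counterexample, draw $t$ uniformly from $\mathcal B$. By (11), $\xi_t$ converges in law to $\xi$, and the mean of $|\xi_t|$ converges to $\mathbb E|\xi|$. So the $\xi_t$ are uniformly integrable. By (1) and the differentiability of $m$,

$$\sqrt{K_t}\,(m_t-m(0))=\dot my+\xi_t+o(1).$$

Assumption 4 and the Skorokhod representation show that $\sqrt{K_t}F_t$ converges in law to $G(y,\dot my+\xi)$. By (4), it is bounded by $C(1+|\xi_t|)$. Its mean therefore converges to $g(y)$, which contradicts $\langle y,g(y)\rangle\le-\gamma|y|^2$. □

Suppose for now that, for a large $t_1$,

$$|\rho_k|\le2/t_1\quad\text{almost surely for }t_1/2\le k\le t_1,\tag{12}$$

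and that Definition 1 governs the updates from $t_1$ on. We show that $\mathbf P(\rho_t\to0)\ge1-C/t_1$.

**Step 1: good blocks keep the policy close.** Fix a small $h>0$, and cut the periods from $t_1$ on into consecutive blocks. The block starting at $u$ is $\mathcal B=\{u,\dots,u'-1\}$, where $u'=u+\lceil h/\alpha_u\rceil$. Call it *good* if (11) holds and

$$\max_{u<t\le u'}\sqrt{K_u}\,\Big|\sum_{j=u}^{t-1}\alpha_jM_{j+1}\Big|\le h^2.\tag{13}$$

Consider the property

$$|y_u|\le r,\qquad |y_k-y_u|\le\eta/2\quad\text{for }u-2K_u\le k\le u.\tag{14}$$

It holds at $u=t_1$ by (12). Suppose that it holds at the start of a good block.

We first show by induction that $|y_t-y_u|\le\eta/4$ for $u\le t\le u'$. If this holds before $t$, then (4) gives $\sqrt{K_j}|F_j|\le C(1+|\xi_j|)$ for $u\le j<t$. Use (11) with $l=1$, together with (13), to get

$$|y_t-y_u|\le C_2h+o(1).$$

The term $o(1)$ accounts for the variation of $K_j$ and $\alpha_j$ within the block, and it vanishes uniformly as $u\to\infty$. If $C_2h\le\eta/8$ and $t_1$ is large, the induction closes.

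Lemma 3 now applies with $y=y_u$. Also,

$$\Big|y_{u'}-y_u-\frac h{|\mathcal B|}\sum_{t\in\mathcal B}\sqrt{K_t}F_t\Big|\le h^2+o(1).$$

Consequently,

$$|y_{u'}|^2\le(1-2\gamma h)|y_u|^2+\tfrac12\gamma hr^2+(2+C_2^2)h^2+o(1).$$

Choose $h$ so that also $2\gamma h\le1$ and $(2+C_2^2)h\le\gamma r^2$. Then $|y_{u'}|\le r$ when $t_1$ is large. Since $K_t\alpha_t\to0$, the block is longer than $2K_{u'}$, so the second part of (14) holds at $u'$ as well.

Thus, if all blocks are good, $|y_t|\le r+\eta/4<2$ for all $t\ge t_1$, and $\rho_t\to0$.

**Step 2: all blocks are good with high probability.** Modify the process by freezing the policy at the first $t\ge t_1$ with $|y_t|>2$. Observations and noise continue to be drawn. If all blocks of the modified process are good, the induction in Step 1 shows that it is never frozen, and so it equals the original process.

For the modified process, $\sup_{k\ge t_1/2}|\rho_k|$ has a deterministic bound that vanishes as $t_1\to\infty$. Lemma 2 therefore applies to every $\varphi_l$, $l\le L$, and every $t\ge t_1$.

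Fix $l$ and a block starting at $u$, and put

$$Y_t=\varphi_l(\xi_t)-\mathbb E[\varphi_l(\xi_t)\mid\mathcal F_{t-K_t+1}].$$

By Azuma's inequality, the coordinates of $\xi_t$ are conditionally sub-Gaussian with a fixed constant. Hence $\mathbb E[e^{xY_t}\mid\mathcal F_{t-K_t+1}]\le e^{Cx^2}$ for all real $x$.

Split the block into residue classes modulo $2K_u$. Within a class the windows are disjoint, so the $Y_t$ form a martingale difference sequence. Each class has at least $h/(4K_u\alpha_u)$ members. Its average therefore exceeds $\eta/2$ in absolute value with probability at most $2\exp(-c\eta^2h/(K_u\alpha_u))$. If this happens for no class and no $l$, then (11) holds.

By the maximal form of Azuma's inequality, (13) fails with probability at most $C\exp(-ch^3/(K_u\alpha_u))$. Altogether, the block fails to be good with probability at most

$$CK_u\exp\big(-c_3/(K_u\alpha_u)\big)\le Cu^{1-c_3/\lambda_u},$$

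where $c_3>0$ does not depend on the schedule. Set $\underline\lambda=c_3/3$. The sum over all blocks is then at most $C/t_1$.

**Step 3: initial conditions.** For part (a), take $t_1=t_0$, so that (12) holds trivially.

For part (b), fix $t_0$ and take $t_1$ large. Define a law $\mathbf P'$ by changing only the conditional law of $M_{t+1}$ for $t_0\le t<t_1$, so that $\rho_t+F_t+M_{t+1}$ is uniform on the ball of radius $1/t_1$ about zero. The density hypothesis gives $\mathbf P'\ll\mathbf P$. Under $\mathbf P'$,

$$|\rho_{t+1}|\le(1-\alpha_t)|\rho_t|+\alpha_t/t_1\qquad(t_0\le t<t_1).$$

Since $\beta<1$, the product of the factors $1-\alpha_t$ decays faster than any power, and (12) follows. Steps 1 and 2 do not use the law of the policy noise before $t_1$. Hence $\mathbf P'(\rho_t\to0)>0$, and therefore $\mathbf P(\rho_t\to0)>0$. ■

### A.4. Proof of Theorem 3

**Step 1: the standing assumptions.** The action densities are affine in $\rho$ and at least $1/8$. All transition probabilities are bounded below. Each update is a convex combination of $\rho_t$ and $B+M_{t+1}\in\Gamma$, so it stays in $\Gamma$. The density of $B+M_{t+1}$ is positive on the interior of $A_0^{2|S|}$, as Theorem 2(b) requires.

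The fitted Bellman operator is a $\delta$-contraction, so $V$ and $\partial_aQ$ are Lipschitz in $\theta^i$. Since $\partial_a^2Q\le-1$ on $A_0$, the maximizer $B$ is Lipschitz too. This gives Assumption 1.

The total loss is a sum of four quadratic polynomials, one in each of $\pi^1,T^1,\pi^2,T^2$. Let $\psi$ list their coefficients and $\chi$ the corresponding monomials. The regression functions of firm $i$ are

$$\pi_\rho(s,a)=3q^*-a-\rho^j(s),\qquad T_\rho(s,a)=P_s+(a+\rho^j(s)-2q^*)P'_s,$$

where the subscript $s$ denotes a row. They belong to the model and satisfy its inequality constraints strictly. The excess population loss is the squared $L^2$ distance from them, under a law of $(s,a_i)$ whose density is bounded below. This gives Assumption 2, with the same $\theta^*(\rho)$ whether or not the rank restriction is imposed.

These observations also verify the assumptions of Possnig (2023a). Uniformly positive Lipschitz transitions give his Assumptions 1 and 4, the polynomial loss gives his Assumption 2, and quadratic growth gives his Assumption 5. His Assumption 3 follows from ours.

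**Step 2: the limiting equation.** At $\theta^*(\rho^*)$, demand is $\pi^*(a)=2q^*-a$, the greedy policy is $q^*$, and $V$ is constant. Nearby, without the rank restriction, $(B,V)$ solves

$$\partial_aQ(s,B(s))=0,\qquad V(s)=Q(s,B(s)).$$

The Jacobian of this system is block triangular, with invertible diagonal blocks $-2I$ and $I-\delta P$. By the implicit function theorem, $B$ is smooth near $\theta^*(\rho^*)$.

A perturbation of $T$ has no first-order effect, because its entries sum to zero and $V$ is constant. A perturbation $\dot\pi$ changes $V$ by $\dot V=q^*(I-\delta P)^{-1}\dot\pi(\cdot,q^*)$, and it changes $B$ by

$$\dot B\,\dot\pi=\tfrac12\big[\dot\pi(\cdot,q^*)+q^*\partial_a\dot\pi(\cdot,q^*)+\delta P'\dot V\big].$$

If $\dot\pi(s,a)=-x(s)$, this equals $Dx$. Hence

$$J=\begin{pmatrix}-I&D\\D&-I\end{pmatrix}.$$

The eigenvalues of $J$ are $-1\pm z$, with $z$ an eigenvalue of $D$. Since $D\mathbf 1=-\frac12\mathbf 1$, the hypotheses make $\rho^*$ a hyperbolic saddle. Theorem 1(a) gives part (b).

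Without the rank restriction, the minimizer is locally that of a positive definite quadratic over an affine space. It is therefore a smooth function of $m$. Theorem 1(b) gives part (c).

**Step 3: the local limit of the critic.** Let $\mathcal V$ be the space of functions of $(s,a)$ that are polynomials of degree less than $d$ in $a$. Give it the $L^2$ inner product of the stationary law at $\rho^*$. Under that law, $s$ and $a_i$ are independent. Write $\mu$ for the law of $s$.

Each $\phi\in\mathcal V$ splits orthogonally into its state average $\bar\phi=\sum_s\mu(s)\phi(s,\cdot)$ and its centered part $\phi-\bar\phi$. In a product orthonormal basis, the centered parts are $n\times d$ matrices with the Frobenius norm. The functions of the form (2) make up the closed cone

$$\mathcal K=\{\phi\in\mathcal V:\operatorname{rank}(\phi-\bar\phi)\le1\}.$$

By the Eckart–Young theorem, the nearest point of $\mathcal K$ to $\phi$ is

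$$\Pi(\phi)=\bar\phi+\Pi_1(\phi-\bar\phi),$$

where $\Pi_1$ keeps the leading term of the singular value decomposition. The nearest point is unique when the largest singular value is simple.

For $m$ near $m(\rho^*)$, the demand loss of firm $i$ is $|\pi-\hat\pi^i(m)|_m^2$ plus a constant. Here $\hat\pi^i(m)$ is the unrestricted least squares solution, a smooth function of $m$, and the norm $|\cdot|_m$ converges to that of $\mathcal V$ as $m\to m(\rho^*)$. Let $L^i$ be the derivative of $\hat\pi^i$ at $m(\rho^*)$.

Take $m=m(\rho^*)+\epsilon z'$, with $\epsilon\to0$ and $z'\to z$. Every nearest point of $\mathcal K$ to $\hat\pi^i(m)$ is within $O(\epsilon)$ of $\pi^*$, so the inequality constraints are eventually slack. Since $\pi^*$ does not depend on the state, $(\mathcal K-\pi^*)/\epsilon=\mathcal K$. For the fitted demand $\pi$, the rescaled error $(\pi-\pi^*)/\epsilon$ is thus a nearest point of $\mathcal K$ to $L^iz+o(1)$ in the norm $|\cdot|_m$. These points are bounded, and each of their limit points is a nearest point to $L^iz$.

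Let $\mathcal D$ be the set of $z$ for which the centered parts of both $L^1z$ and $L^2z$ have a simple largest singular value. By (3), the error in $T$ is $O(\epsilon)$. Step 2 then gives Assumption 4(2), with

$$G^i(y,z)=\dot B\,\Pi(L^iz)-y^i.$$

The map $m(\rho)$ is smooth and $\hat\pi^i(m(\rho))=\pi_\rho$. Hence $L^i\dot my=-y^j$, viewed as a function that is constant in $a$.

Let $\mathbf e(s,a)$ be the vector of orthonormal basis functions of $\mathcal V$. Differentiating the normal equations gives

$$L^i\big(\psi(Z)-m(\rho^*)\big)=\mathbf e(s,a_i)\big(p-\pi^*(a_i)\big)=\mathbf e(s,a_i)(q^*-a_j).$$

Under $\rho^*$, these are martingale differences with stationary covariance $vI$, where $v=\operatorname{Var}(a_j)>0$. So $L^i\xi$ has the law of $\sqrt v\,\mathcal N$, with $\mathcal N$ standard normal in $\mathcal V$. This law has a density, which gives Assumption 4(1). We conclude that

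$$g^i(y)=\dot B\,\mathbb E\,\Pi(-y^j+\sqrt v\,\mathcal N)-y^i.\tag{15}$$

**Step 4: the shrinkage factor.** The map $\Pi_1$ is odd, positively homogeneous, and of linear growth. Thus $Y\mapsto\mathbb E\,\Pi_1(Y+\sqrt v\,\Xi)$ is smooth and vanishes at zero. Differentiating the Gaussian density shows that its derivative at zero has entries

$$\mathbb E\big[\Pi_1(\Xi)_{kl}\,\Xi_{k'l'}\big].$$

Now $\Pi_1$ commutes almost surely with sign changes and permutations of rows and columns, and these preserve the law of $\Xi$. Sign changes show that the entries with $(k,l)\ne(k',l')$ vanish. Permutations show that the remaining $nd$ entries are equal. Their sum is

$$\mathbb E\langle\Pi_1(\Xi),\Xi\rangle=\mathbb E\|\Xi\|_{\mathrm{op}}^2.$$

The derivative is therefore $\kappa I$. By (15), $g(0)=0$ and

$$Dg(0)=\begin{pmatrix}-I&D_\kappa\\D_\kappa&-I\end{pmatrix},\qquad D_\kappa=D\big[\kappa I+(1-\kappa)\mathbf 1\mu^\top\big].$$

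We have $D_\kappa\mathbf 1=-\frac12\mathbf 1$. On the quotient $\mathbb R^S/\mathbb R\mathbf 1$, the map $D_\kappa$ acts as $\kappa D$. Every eigenvalue of $Dg(0)$ thus has real part at most $-1+\max\{\frac12,\kappa\Lambda\}<0$. Theorem 2 gives part (a). ■

### A.5. Proof of Corollary 1

If $\lambda=\infty$, apply Theorem 1(a).

If $\lambda<\infty$, take the four-state example and replace $(F,M)$ by $(\epsilon F,\epsilon M)$, where $0<\epsilon\le1$ and $\epsilon\lambda<\underline\lambda$. Assumptions 1 and 2 still hold, and $\rho^*$ is still a hyperbolic saddle. The resulting process is the original example run with stepsizes $\epsilon\alpha_t$. Since $\underline\lambda$ does not depend on $\alpha_1$, Theorem 3(a) gives convergence to $\rho^*$ with positive probability. ■

### A.6. Proof of Corollary 2

On functions that do not depend on the new label, the enlarged matrix $D$ acts as before. On functions with mean zero over the label, it acts as $-\frac12I$. Hyperbolicity and the value of $\Lambda$ are therefore unchanged.

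We have $\mathbb E\|\Xi\|_{\mathrm{op}}\le\sqrt n+\sqrt d$ (Davidson and Szarek (2001), Theorem II.13). The Gaussian Poincaré inequality gives $\operatorname{Var}\|\Xi\|_{\mathrm{op}}\le1$. Hence

$$\kappa\le\frac{(\sqrt n+\sqrt d)^2+1}{nd},\qquad n=k|S|-1.$$

This is below $1/\Lambda$ for all sufficiently large $k$ and $d$. ■
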